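# The variance lost by interaction screening: Minimax cost of variance-based sensitivity indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interaction screening deletes the pairs of inputs whose total interaction index is small, and keeps a model that is additive over the cliques of the remaining graph. We ask how many function evaluations are needed to estimate the variance lost in this way. The $d$ inputs are independent and uniform, all adaptive designs are allowed, and costs are worst cases over functions with fourth moment at most one. We first treat an arbitrary linear combination of unnormalized Sobol indices. A linear program determines its cost, up to a polynomial in that cost and in $d$, and up to a constant factor in the accuracy. More generally, any procedure that answers a question about the Sobol indices can be simulated by pick-and-freeze estimates with polynomial overhead, up to a small perturbation of the indices and constant changes in the moment bound and confidence level. We then show that the cost of the lost variance is governed by the size $p$ of the largest induced matching of deleted pairs. For every non-complete graph and sufficiently small error $\varepsilon$, it lies between $c\,e^{cp}\varepsilon^{-2}$ and $e^{Cp\log^2d}\varepsilon^{-2}$. For some graphs, even telling a loss of 1% from a loss of 99% takes $e^{c\sqrt d}$ evaluations.

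*Keywords:* Sensitivity analysis, FANOVA graph, Sobol indices, Pick-and-freeze method, Adaptive design, Minimax lower bound

## 1. Introduction

Screening simplifies a function by removing what has little influence on its output. For single variables the result is easy to check. The variance lost by removing a group of inputs is the total index of that group, which can be estimated with two evaluations per Monte Carlo sample in any dimension [1, 2].

Fruth, Roustant and Kuhnt [3] studied the second-order version of screening. Their tool is the total interaction index (TII), the superset importance [4, 5] of a pair of inputs. The pairs whose TII is not negligible form the FANOVA graph, and the function is then modelled as a sum over the cliques of this graph [6]. If all deleted TIIs vanish, nothing is lost. In practice they are only small, and one would like to know how much variance the model misses.

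A short example shows the difficulty. Let $d=2p$, and let $U_1,\dots,U_d$ be independent standardized inputs. Put $s_j=(U_{2j-1}+U_{2j})/\sqrt2$ and $t_j=U_{2j-1}U_{2j}$, and consider

$$f_1=\frac1{\sqrt p}\sum_j t_j\prod_{k\ne j}s_k,\qquad f_2=\frac1{\sqrt p}\prod_jt_j+\sqrt{1-\frac1p}\,\prod_js_j .$$

Both functions have variance 1. For both, the pairs $\{2j-1,2j\}$ have TII $1/p$ and all other pairs have TII $1/4+O(1/p)$. Deleting the $p$ thin edges loses a fraction $1/p$ of the variance of $f_2$, and all the variance of $f_1$.

Our aim is to find out whether some other design, possibly adaptive, can measure the loss cheaply. For independent uniform inputs, and in the worst case over functions with $\mathrm Ef^4\le1$, we prove the following.

- For every linear combination of Sobol indices, if some procedure reaches accuracy $\varepsilon$ with $N$ evaluations, then a non-adaptive pick-and-freeze estimator reaches accuracy $80\varepsilon$ with at most $120\,d^2N^3$ evaluations (Theorem 1, Corollary 1). Theorem 2 is an analogue for arbitrary questions about the indices, up to a small perturbation of them.
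- At a fixed accuracy $\varepsilon\le1/320$, the loss of a FANOVA graph has quasi-polynomial cost in $d$ if and only if the induced matchings of deleted pairs have polylogarithmic size. For the worst graph, the cost is of order $\varepsilon^{-2}\exp\Theta(\min\{d,\sqrt{d\log(1/\varepsilon)}\})$ (Theorem 3, Corollary 2).

Earlier efficiency results [3, 7] hold for a given sampling scheme. Owen [8] introduced general linear combinations of pick-and-freeze products and searched for economical ones. Theorem 1 compares this family with all possible procedures. Bogdanov and Wang [9] studied the query cost of finding and testing block-additive structures, where the loss of a given partition is a short sum of closed indices. We know of no earlier characterization of the cost for general indices or general graphs.

Several of our tools have precedents. The duality between approximation and matched priors is classical in functional estimation [10]. Adaptive queries to weakly correlated Gaussian variables appear in [11], and the comparison of Hellinger-type distances with expected query cost in [12]. The norm that we use is known for Boolean functions [13, 14]. Costs exponential in a square root are familiar from approximate inclusion–exclusion [15] and tolerant junta testing [16].

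Section 2 defines the loss and the cost. Estimators are constructed in Section 3, and compared with adaptive designs in Section 4. Section 5 applies the results to FANOVA graphs. Bold letters denote vectors, $[d]=\{1,\dots,d\}$, and $c,C$ are positive absolute constants that may change from line to line.

## 2. Theoretical aspects

### 2.1. FANOVA decomposition and linear indices

Let $\boldsymbol X$ be uniform on $[0,1]^d$, and let $f(\boldsymbol X)=\sum_{I\subseteq[d]}\mu_I(\boldsymbol X_I)$ be the orthogonal FANOVA decomposition [1]. Put $D_I=\mathrm E\mu_I^2$, so that $D_\emptyset=(\mathrm Ef)^2$. The closed index of $S$ is $D^C_S=\sum_{\emptyset\neq I\subseteq S}D_I$, and the variance is $D=D^C_{[d]}$. With $\boldsymbol Z$ an independent copy of $\boldsymbol X$, the pick-and-freeze formula [1] reads

$$\mathrm E\big[f(\boldsymbol X)f(\boldsymbol X_S,\boldsymbol Z_{-S})\big]=\sum_{I\subseteq S}D_I. \tag{1}$$

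A real function $\varphi$ on the subsets of $[d]$ defines the *linear index*

$$\theta_\varphi(f)=\sum_I\varphi(I)D_I .$$

Closed indices, total indices and the TII $\mathfrak D_{i,j}=\sum_{I\supseteq\{i,j\}}D_I$ are examples with $\varphi(\emptyset)=0$.

### 2.2. The loss of a FANOVA graph

Let $G$ be a given graph on $[d]$, whose edges are the retained pairs. The empty set and singletons count as cliques.

**Definition 1.** The *loss* of $G$ is $L_G=\theta_{\varphi_G}$, where $\varphi_G(I)=\mathbf 1\{I\text{ is not a clique of }G\}$.

By orthogonality, $L_G(f)$ is the squared $L^2$ distance from $f$ to the sums $\sum_Jf_J(\boldsymbol X_J)$ over cliques $J$. It lies between the largest deleted TII and the sum of the deleted TIIs. The introductory example attains both ends.

The *octahedron* $O_p$ is the complete graph on $2p$ vertices with $p$ disjoint edges deleted. Let $p(G)$ be the largest $p$ such that $O_p$ is an induced subgraph of $G$. Equivalently, it is the size of the largest induced matching in the graph of deleted pairs. Let $\omega(G)$ be the size of the largest clique of $G$.

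### 2.3. Cost and pick-and-freeze norm

A *procedure with budget $N$* evaluates $f$ at most $N$ times. Each point, the decision to stop and the output are measurable functions of the earlier values and of an independent random seed. Let $\mathcal F=\{f:\mathrm Ef(\boldsymbol X)^4\le1\}$.

**Definition 2.** The *cost* $N(\varphi,\varepsilon)$ is the least budget of a procedure whose output $\hat\theta$ satisfies $\mathrm P(|\hat\theta-\theta_\varphi(f)|\le\varepsilon)\ge2/3$ for all $f\in\mathcal F$.

The functions $e_S(I)=\mathbf 1\{I\subseteq S\}$ form a basis of the functions on subsets of $[d]$.

**Definition 3.** The *pick-and-freeze norm* of $g=\sum_Sc_Se_S$ is $\|g\|=\sum_S|c_S|$. We put

$$A_\eta(\varphi)=\min\big\{\|g\|:\ |g(I)-\varphi(I)|\le\eta\text{ for all }I\big\}.$$

This is the value of a linear program. Since $e_Se_T=e_{S\cap T}$, we have $\|gh\|\le\|g\|\,\|h\|$. The constant function $1=e_{[d]}$ has norm 1.

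## 3. Estimation methods

### 3.1. Randomized pick-and-freeze method

**Proposition 1.** *For every $\varphi$ and $\varepsilon>0$, a non-adaptive estimator achieves*

$$N(\varphi,\varepsilon)\le2\big\lceil12A_{\varepsilon/2}(\varphi)^2/\varepsilon^2\big\rceil .$$

*Proof.* Let $g=\sum_Sc_Se_S$ attain $A=A_{\varepsilon/2}(\varphi)$. Then $|\theta_g-\theta_\varphi|\le(\varepsilon/2)\mathrm Ef^2\le\varepsilon/2$. If $A=0$, output 0. Otherwise draw $S$ with probability $|c_S|/A$ and compute

$$A\,\mathrm{sign}(c_S)\,f(\boldsymbol X)f(\boldsymbol X_S,\boldsymbol Z_{-S}).$$

By (1) its mean is $\theta_g$, and by the Cauchy–Schwarz inequality its second moment is at most $A^2$. Average $\lceil12A^2/\varepsilon^2\rceil$ independent copies and apply Chebyshev's inequality. □

### 3.2. An exact formula for the loss, via maximal cliques

The next bound combines two known arguments. These are the count of maximal cliques in the absence of large octahedra (see Balas and Yu [17]) and the halving method of online learning [18]. A related bound for Betti numbers, in the case $p(G)=1$, is given in [19].

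**Proposition 2.** *For every graph $G$ on $[d]$, $\ \|\varphi_G\|\le1+(2d+1)^{2p(G)\log_2d}$.*

*Proof.* We may assume $d\ge2$. Let $h_p$ be the largest number of maximal cliques of an induced subgraph $G'$ with $p(G')\le p$. Then $h_0=1$.

Build such a $G'$ by adding its vertices one at a time. When $v$ is added, each old maximal clique $J$ gives one maximal clique, either $J$ or $J\cup\{v\}$. Any further maximal clique has the form $J\cup\{v\}$, where $J\cup\{u\}$ is a clique for some earlier vertex $u\notin J$. By maximality, $u$ is not adjacent to $v$, and $J$ is a maximal clique among the earlier common neighbours of $u$ and $v$. These common neighbours contain no induced $O_p$. Hence $h_p\le1+\binom d2h_{p-1}$, and $G$ has at most $d^{2p(G)}$ maximal cliques.

For a clique $J$, let $n_J$ be the number of maximal cliques containing it. By induction on $n_J$ we construct $g_J$ such that

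$$g_J(I)=1-\varphi_G(I)\ \text{ for all }I\supseteq J,\qquad\|g_J\|\le(2d+1)^{\log_2n_J}.$$

Let $W$ be the set of vertices lying in more than half of these $n_J$ cliques. Any two of its vertices share a clique, so $W$ is a clique containing $J$. Put

$$g_J(I)=e_W(I)+\sum_v\mathbf 1\{v=\min(I\setminus W)\}\,g_{J\cup\{v\}}(I),$$

where $v$ runs over the vertices outside $W$ for which $J\cup\{v\}$ is a clique. For these vertices $n_{J\cup\{v\}}\le n_J/2$, so the induction hypothesis applies, and $g_J$ has the required values.

If $n_J=1$, the sum is empty. Otherwise, each indicator equals $e_{T\cup\{v\}}-e_T$ with $T=W\cup\{u:u>v\}$, and has norm 2. Thus

$$\|g_J\|\le1+2d(2d+1)^{\log_2n_J-1}\le(2d+1)^{\log_2n_J}.$$

Finally $\varphi_G=1-g_\emptyset$. □

**Remark 1.** For chordal graphs there is a much shorter formula, of the type used in [20]. Number the vertices so that the set $S_v$ of later neighbours of each $v$ is a clique. Classifying cliques by their least element gives

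$$L_G=D-\sum_v\big(D^C_{S_v\cup\{v\}}-D^C_{S_v}\big),$$

so the cost is $O(d^2/\varepsilon^2)$ for $\varepsilon\le1$.

### 3.3. An approximate formula for the loss, via polynomials

Let $\deg_\eta(m)$ be the least degree of a real polynomial that is within $\eta$ of $\mathrm{OR}(\boldsymbol s)=\mathbf 1\{\boldsymbol s\ne\boldsymbol 0\}$ on $\{0,1\}^m$. It is at most $m$. By symmetrization, the polynomial can be taken to be a univariate polynomial in $\sum_js_j$. We use the theorem of Buhrman, Cleve, de Wolf and Zalka [21] (see also [22]):

$$c\sqrt{m\log(1/\eta)}\le\deg_\eta(m)\le C\sqrt{m\log(1/\eta)}\qquad(2^{-m}\le\eta\le1/3). \tag{2}$$

**Proposition 3.** *Let $0<\eta\le1/3$, $\omega=\omega(G)$ and $t=\deg_\eta(\omega)$. Then $A_\eta(\varphi_G)\le4(24e\,d/\omega)^t$.*

*Proof.* Let $b_v(I)$ be the indicator that the following three conditions hold:

- $v\in I$;
- all elements of $I$ smaller than $v$ are adjacent to $v$;
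- some element of $I$ larger than $v$ is not adjacent to $v$.

Their indicators have norms at most 2, 1 and 2. Hence $k=\sum_vb_v$ satisfies $\|k\|\le4d$.

If $I$ is a clique, then $k(I)=0$. Otherwise, the least vertex of $I$ having a non-neighbour in $I$ has $b_v(I)=1$. The vertices with $b_v(I)=1$ are pairwise adjacent, so $1\le k(I)\le\omega$. There is therefore a polynomial $P$ of degree $t$, bounded by 2 on $\{0,\dots,\omega\}$, with $|P(k)-\varphi_G|\le\eta$.

Interpolate $P$ at $0,h,\dots,th$, where $h=\lfloor\omega/t\rfloor\ge\omega/(2t)$. For complex $x$ with $|x|=\omega$, Lagrange's formula gives

$$|P(x)|\le2\sum_{j=0}^t\frac{(3t)^t}{j!\,(t-j)!}\le2(6e)^t .$$

By Cauchy's inequality, the coefficient of $x^j$ has modulus at most $2(6e)^t\omega^{-j}$. Thus

$$\|P(k)\|\le2(6e)^t\sum_{j\le t}(4d/\omega)^j\le4(24e\,d/\omega)^t.\qquad\square$$

## 4. Comparison with adaptive designs

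We show that no procedure improves more than polynomially on the pick-and-freeze method. The covariances of suitable Gaussian fields are closed indices. Two such fields with nearly equal closed indices are hard to tell apart, even when their Sobol indices are very different.

### 4.1. Three lemmas

**Lemma 1.** *Let $\varphi(\emptyset)=0$, $\eta>0$ and $A_\eta(\varphi)>0$. Put $\delta=\min\{1,2d\eta/A_\eta(\varphi)\}$. There are $i\in[d]$ and a function $\psi$, supported on the sets with least element $i$, such that*

$$\sum_I|\psi(I)|\le1,\qquad\sum_I\varphi(I)\psi(I)=\eta,\qquad\Big|\sum_{I\subseteq S}\psi(I)\Big|\le\delta\ \text{ for all }S.$$

*Proof.* Let $\mathcal I_i$ be the family of sets with least element $i$. Its indicator $e_{\{i,\dots,d\}}-e_{\{i+1,\dots,d\}}$ has norm 2. Let $g_i$ have the least norm $a_i$ among functions within $\eta$ of $\varphi$ on $\mathcal I_i$. Then $\sum_i\mathbf 1_{\mathcal I_i}g_i$ is within $\eta$ of $\varphi$ everywhere, so $a_i\ge A_\eta(\varphi)/(2d)$ for some $i$.

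In $\mathbb R^{\mathcal I_i}$, consider the convex set of restrictions of the functions $g+r$ with $\|g\|\le a_i$ and $\max|r|\le\eta$. The restriction of $\varphi$ is not an interior point. Otherwise the set would contain $(1+s)\varphi$ for some $s>0$, contradicting the minimality of $a_i$. A supporting hyperplane gives $\psi\neq0$ with

$$\langle\varphi,\psi\rangle\ge a_i\max_S|\langle e_S,\psi\rangle|+\eta\sum_I|\psi(I)| .$$

Rescale $\psi$ so that the left side equals $\eta$. □

For the next lemma, cut $[0,1]$ into $q$ equal intervals, called *levels*. Products of levels are *cells*. For each nonempty $I$, let $\xi_I$ be a function of $\boldsymbol x_I$ that is constant on cells, with independent standard normal values. Fix a coordinate $i$, and attach i.i.d. signs $\sigma$ to its levels. All these variables are independent.

Let $w_+,w_-$ be nonnegative weights on the nonempty sets, each of total mass at most 2, which agree on the sets not containing $i$. Define the random function

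$$F(\boldsymbol x)=\sum_{I\ne\emptyset}\sqrt{w_{\sigma(x_i)}(I)}\ \xi_I(\boldsymbol x_I). \tag{3}$$

When $w_+=w_-=w$ we write $F_w$. This is a centred Gaussian field. At two points whose levels agree exactly on $S$, its covariance is $\sum_{I\subseteq S}w(I)$.

**Lemma 2.** *For fixed $d$, as $q\to\infty$, we have in probability and uniformly in the weights*

$$D_I(F)\to\mathrm Ew_\sigma(I)\quad(I\neq\emptyset),\qquad\int F^4\to3\,\mathrm E\Big(\sum_Iw_\sigma(I)\Big)^2 .$$

*Proof.* Let $F_I$ be the term of (3) indexed by $I$, and let $E_j$ denote integration over $x_j$. The values of $F_I$ on distinct cells of $\boldsymbol x_I$ are centred and uncorrelated. Hence $\mathrm E\|E_jF_I\|_2^2\le2/q$ for $j\in I$.

The projection of $F_I$ on the FANOVA space of $I$ is $\prod_{j\in I}(\mathrm{Id}-E_j)F_I$. Its distance from $F_I$ is at most $\sum_{j\in I}\|E_jF_I\|_2$. Since this holds for every $I$, we get $D_I(F)-\int F_I^2\to0$.

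Values at two points sharing no level are independent, and two independent uniform points share a level with probability at most $d/q$. So $\int F_I^2$ and $\int F^4$ have variance $O(d/q)$. Their means are the stated limits. □

The last lemma handles adaptivity. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 3.** *Let $K_0,K_1$ be symmetric kernels on a finite set, whose principal submatrices of order at most $m$ are all $\succeq\kappa\,\mathrm{Id}$, with $\kappa>0$. Suppose $|K_0-K_1|\le\kappa\delta$ entrywise, and $m\delta\le1$. A deterministic sequential rule observes values at distinct points and stops after $n\le m$ of them. Let $P_j$ be the law of the observations when each is drawn from the Gaussian conditional law given by mean zero and covariance $K_j$. Then*

$$\mathrm{KL}(P_0,P_1)\le m^2\delta^2\,\mathrm E_0n .$$

*Proof.* By scaling, take $\kappa=1$. The record $\boldsymbol y=(y_1,\dots,y_n)$ determines the visited points. Let $\Sigma_j$ be the restriction of $K_j$ to them. Multiplying the conditional densities shows that the density $p_j(\boldsymbol y)$ is that of $\mathcal N(0,\Sigma_j)$ at $\boldsymbol y$.

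Write $\Sigma_0=RR^\top$ with $R$ the lower triangular Cholesky factor, and put

$$\boldsymbol z=R^{-1}\boldsymbol y,\qquad B=R^{-1}(\Sigma_1-\Sigma_0)R^{-\top}.$$

The operator norm of $B$ is at most $m\delta$. Also $\Sigma_0\preceq\Sigma_1+\mathrm{Id}\preceq2\Sigma_1$, so $(\mathrm{Id}+B)^{-1}\preceq2\,\mathrm{Id}$. Using $(\mathrm{Id}+B)^{-1}=\mathrm{Id}-B+B(\mathrm{Id}+B)^{-1}B$, we obtain

$$2\log\frac{p_0}{p_1}=\log\det(\mathrm{Id}+B)+\boldsymbol z^\top\big((\mathrm{Id}+B)^{-1}-\mathrm{Id}\big)\boldsymbol z\le\operatorname{tr}B-\boldsymbol z^\top B\boldsymbol z+2m^2\delta^2|\boldsymbol z|^2 .$$

The first $k-1$ values determine whether $n\ge k$, and in that case they determine the first $k$ points. Since $R$ is triangular, they also determine $B_{jk}$ for $j\le k$. Given these values, $z_k$ is standard normal under $P_0$. Consequently

$$\boldsymbol z^\top B\boldsymbol z-\operatorname{tr}B=\sum_{k\le n}\Big(B_{kk}(z_k^2-1)+2z_k\sum_{j<k}B_{jk}z_j\Big)$$

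has mean zero, and $\mathrm E_0|\boldsymbol z|^2=\mathrm E_0n$. Taking expectations completes the proof. □

### 4.2. The cost of a linear index

**Theorem 1.** *Let $\varphi(\emptyset)=0$, $\varepsilon>0$ and $\eta\ge40\varepsilon$. Then*

$$\frac1{2700}\Big(\frac\eta\varepsilon\Big)^2\Big(\frac{A_\eta(\varphi)}{2d\eta}\Big)^{2/3}\le N(\varphi,\varepsilon)\le2\Big\lceil\frac{12A_{\varepsilon/2}(\varphi)^2}{\varepsilon^2}\Big\rceil .$$

*Proof.* The upper bound is Proposition 1. For the lower bound, assume $A_\eta(\varphi)>0$ and take $i,\psi,\delta$ from Lemma 1.

*Step 1: two priors.* Let $V=\{i,\dots,d\}$, and let $\psi^\pm$ be the positive and negative parts of $\psi$. Put

$$w_\pm(I)=\psi^\pm(I)+\mathbf 1\{I=V\}.$$

Define $F$ by (3), with signs of mean $u$. By Lemma 2, $F/2\in\mathcal F$ with probability tending to one, and in probability

$$\theta_\varphi(F/2)\to\theta_0+u\eta/8,$$

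where $\theta_0$ does not depend on $u$. We compare $u=0$ with $u=\tau:=20\varepsilon/\eta\le1/2$. The two limits differ by $5\varepsilon/2$.

Run a procedure with budget $N$ and accuracy $\varepsilon$ on $F/2$, and let $P_u$ be the law of its seed and observations. It yields a test between $P_0$ and $P_\tau$ with both errors at most $1/3+o(1)$. By Pinsker's inequality,

$$\mathrm{KL}(P_0,P_\tau)\ge2/9-o(1)\qquad(q\to\infty). \tag{4}$$

*Step 2: slices.* To bound the divergence from above, fix the seed. Since $F$ is constant on the cells of $\boldsymbol x_V$, we discard repeated visits to such a cell.

Every set with positive weight contains $i$. The restrictions of $F$ to the $q$ slices given by the levels $a$ of $x_i$ are therefore independent. Given $\sigma_a=\pm$, slice $a$ is Gaussian with a covariance $K_\pm$. We have $K_\pm\succeq\mathrm{Id}$ because of the weight on $V$, and $|K_+-K_-|\le\delta$ by Lemma 1.

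Let $n_a$ be the number of observations in slice $a$, and let $p_{a,\pm}$ be their two Gaussian densities. Put $r_a=(p_{a,+}-p_{a,-})/(p_{a,+}+p_{a,-})$, with $r_a=0$ for an unvisited slice. Multiplying conditional densities gives

$$\frac{dP_\tau}{dP_0}=\prod_a(1+\tau r_a).$$

Under $P_0$, $r_a$ is the posterior mean of $\sigma_a$, so $\mathrm E_0r_a=0$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,

$$\mathrm{KL}(P_0,P_\tau)\le\tau^2\sum_a\mathrm E_0r_a^2 . \tag{5}$$

*Step 3: one slice.* Condition on $F$ outside slice $a$. The procedure becomes a deterministic sequential rule on this slice. Stop it after at most $m=\lfloor\delta^{-2/3}\rfloor$ observations there, and note that $m\delta\le1$.

Let $\pi_\pm$ be the densities of the stopped record, and $r'=(\pi_+-\pi_-)/(\pi_++\pi_-)$. The logarithmic mean is at most the arithmetic mean. Applying Lemma 3 in both directions, we get

$$\mathrm E_0r'^2=\frac12\int\frac{(\pi_+-\pi_-)^2}{\pi_++\pi_-}\le\frac14\int(\pi_+-\pi_-)\log\frac{\pi_+}{\pi_-}\le\frac12m^2\delta^2\,\mathrm E_0n_a .$$

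On $\{n_a\le m\}$ we have $r_a=r'$. Moreover $|r_a|\le1$ and $P_0(n_a>m)\le\mathrm E_0n_a/(m+1)$. Hence

$$\mathrm E_0r_a^2\le\tfrac32\,\delta^{2/3}\,\mathrm E_0n_a .$$

Remove the conditioning, insert this in (5), and average over the seed. Since $\sum_an_a\le N$, the divergence is at most $\frac32\tau^2\delta^{2/3}N$, whatever $q$ is. With (4) this gives $N\ge\frac4{27}\tau^{-2}\delta^{-2/3}$, which implies the claim. □

**Corollary 1.** *Let $\varphi(\emptyset)=0$. If some procedure estimates $\theta_\varphi$ on $\mathcal F$ with accuracy $\varepsilon$ and budget $N\geq1$, then the estimator of Proposition 1 has accuracy $80\varepsilon$ with budget at most $120\,d^2N^3$.*

*Proof.* Theorem 1 with $\eta=40\varepsilon$ gives $A_{40\varepsilon}(\varphi)/(80\varepsilon)\le d(27N/16)^{3/2}$. Insert this in Proposition 1. □

**Remark 2.** In the variables $\mathbf 1\{j\notin I\}$, the $e_S$ are the monomials and $\|\cdot\|$ is the sum of the absolute coefficients. For $\{0,1\}$-valued $\varphi$, Chattopadhyay, Dahiya and Lovett [14, Theorem 1.5] proved that $\log\|\varphi\|=O\big((\log A_{1/3}(\varphi))^2\log d\big)$. With Theorem 1, it follows that a sum of Sobol indices has quasi-polynomial cost at accuracy $1/120$ if and only if its exact inclusion–exclusion formula has quasi-polynomial norm.

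### 4.3. Extension to arbitrary questions about the indices

A *task* assigns to each vector $w=(w(I))_{I\ne\emptyset}$ a set of correct answers, taken from a countable set. Examples are ranking the inputs, choosing a FANOVA graph, and estimating many indices at once with rational outputs.

**Theorem 2.** *Suppose a procedure with budget $N\ge2$ answers a task correctly for $(D_I(f))_{I\neq\emptyset}$, with probability at least $2/3$, whenever $\mathrm Ef^4\le4$. Let $0<\kappa\le1/4$. Then there is a procedure with the following properties.*

1. *It uses $f$ only through pick-and-freeze estimates of at most $N^2$ sequentially chosen closed indices.*
2. *Its budget is at most $C\kappa^{-2}N^5\log N$, whatever $d$ is.*
3. *For every $f\in\mathcal F$, with probability at least $0.6$, its answer is correct for some $w$ with $\sum_{I\neq\emptyset}|w(I)-D_I(f)|\le\kappa$.*

*Proof.* Put $w_0(I)=D_I(f)+\frac\kappa2\mathbf 1\{I=[d]\}$. Its mass is at most $9/8$, and $3(9/8)^2<4$. By Lemma 2 we can choose $q=q(d,\kappa)$ so that, with probability at least $0.98$,

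$$\int F_{w_0}^4\le4\qquad\text{and}\qquad\sum_{I\neq\emptyset}|D_I(F_{w_0})-D_I(f)|\le\kappa .$$

Run on $F_{w_0}$, the given procedure therefore returns an acceptable answer with probability at least $0.65$.

At two cells agreeing exactly on $S$, the covariance of $F_{w_0}$ is $D^C_S(f)+\frac\kappa2\mathbf 1\{S=[d]\}$. The new procedure runs the given one on simulated values. It draws the value at each new cell from the Gaussian conditional law, with each $D^C_S(f)$ replaced by an estimate computed when $S$ first occurs. At most $N^2$ sets occur. If an estimated covariance matrix is not positive definite, it stops with an arbitrary answer.

The variable $f(\boldsymbol X)\big(f(\boldsymbol X_S,\boldsymbol Z_{-S})-f(\boldsymbol Z)\big)$ has mean $D_S^C(f)$ and variance at most 4. Let $\delta=N^{-3/2}/100$. A median of means of $O(\kappa^{-2}N^3\log N)$ fresh copies is within $\kappa\delta/4$ of $D_S^C(f)$, except with probability $0.01/N^2$. This gives the budget.

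For the analysis, draw the estimates for all $S$ in advance and replace each inaccurate one by the true value. This alters the run with probability at most $0.01$, since each estimate is independent of the past when it is first used.

Now condition on the corrected estimates and on the seed of the given procedure. The true and estimated kernels differ by at most $\kappa\delta/4$, and their principal submatrices of order at most $N$ are $\succeq\frac\kappa4\mathrm{Id}$. By Lemma 3 the divergence is at most $N^3\delta^2=10^{-4}$, so the total variation distance is at most $0.01$. The success probability is at least $0.63$. □

## 5. The cost of the loss and application

### 5.1. Classification of FANOVA graphs

It remains to bound $A_\eta(\varphi_G)$ from below. We use an averaged form of a known restriction argument, described in [14, Section 1.1].

**Proposition 4.** *If $\eta,\gamma>0$ and $\eta+\gamma<1/2$, then $A_\eta(\varphi_{O_p})\ge\gamma\,2^{\deg_{\eta+\gamma}(p)}$.*

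*Proof.* For $\boldsymbol s\in\{0,1\}^p$, form a random set $I_{\boldsymbol s}$ as follows. If $s_j=1$, include both vertices of the $j$th deleted pair. If $s_j=0$, include one of them, uniformly and independently. Then $\varphi_{O_p}(I_{\boldsymbol s})=\mathrm{OR}(\boldsymbol s)$.

If $S$ misses a whole pair, $\mathrm Ee_S(I_{\boldsymbol s})=0$. Otherwise

$$\mathrm Ee_S(I_{\boldsymbol s})=2^{-|T|}\prod_{j\in T}(1-s_j),$$

where $T$ is the set of pairs that meet $S$ exactly once.

Let $g$ attain $A=A_\eta(\varphi_{O_p})$, and let $t=\deg_{\eta+\gamma}(p)$. In $\mathrm Eg(I_{\boldsymbol s})$, drop the terms with $|T|\ge t$. What remains has degree less than $t$ and is within $\eta+A2^{-t}$ of $\mathrm{OR}$. Hence $A2^{-t}>\gamma$. □

Write $\rho(m,\varepsilon)=\min\{m,\sqrt{m\log(1/\varepsilon)}\}$.

**Theorem 3.** *Let $G$ be a non-complete graph on $[d]$, with $p=p(G)$ and $\omega=\omega(G)$. For $0<\varepsilon\le1/320$,*

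$$c\,e^{c\rho(p,\varepsilon)}\ \le\ \varepsilon^2N(\varphi_G,\varepsilon)\ \le\ \exp\Big(C\min\Big\{p\log^2d,\ \rho(\omega,\varepsilon)\log\frac{2d}\omega\Big\}\Big).$$

*In particular, if also $\varepsilon\le e^{-p}$, then $c\,e^{cp}\le\varepsilon^2N(\varphi_G,\varepsilon)\le e^{Cp\log^2d}$.*

*Proof.* By (2) and the bound $\deg_\eta(m)\le m$, we have $\deg_{\varepsilon/2}(\omega)\le C\rho(\omega,\varepsilon)$. The upper bound now follows from Propositions 1, 2 and 3.

For the lower bound, restrict to functions of the $2p$ inputs of an induced octahedron. We may thus assume $G=O_p$ and $d=2p$. Let $r$ be an integer with

$$2\le r\le\min\{p,\log_2(1/(80\varepsilon))\},$$

and take $\eta=\gamma=2^{-r-1}\ge40\varepsilon$. By (2), $\deg_{2\eta}(p)\ge c_0\sqrt{pr}$ for an absolute constant $0<c_0\le1$. Theorem 1 and Proposition 4 give

$$\varepsilon^2N(\varphi_G,\varepsilon)\ge c\,p^{-2/3}\,2^{-2r+\frac23c_0\sqrt{pr}} .$$

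Let $c_1=(c_0/6)^2$. If $p\ge2/c_1$, choose $r=\lfloor\min\{c_1p,\log_2(1/(80\varepsilon))\}\rfloor$. Then $2r\le\frac13c_0\sqrt{pr}$ and $\sqrt{pr}\ge c\rho(p,\varepsilon)$. The factor $p^{-2/3}$ is absorbed in the constants, because $\sqrt{pr}\ge\sqrt p$.

If $p<2/c_1$, the choice $\eta=\gamma=1/8$ gives $\varepsilon^2N(\varphi_G,\varepsilon)\ge c$, which suffices. □

**Corollary 2.** *Let $0<\varepsilon\le1/320$.*

1. *For fixed $\varepsilon$, along any sequence of graphs, the cost of the loss is $\exp((\log d)^{O(1)})$ if and only if $p(G)\le(\log d)^{O(1)}$.*
2. *Let $\mathcal G$ be a class of graphs closed under induced subgraphs. For $d\ge2$, let $N_d$ be the largest cost of the loss among its members with at most $d$ vertices. If $\mathcal G$ omits some octahedron, then $\varepsilon^2N_d\le d^{O(\log d)}$, with a constant depending on $\mathcal G$. Otherwise*
$$c\,e^{c\rho(d,\varepsilon)}\le\varepsilon^2N_d\le e^{C\rho(d,\varepsilon)}.$$

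*Proof.* Part 1 follows from Theorem 3 and $\rho(p,\varepsilon)\ge\sqrt p$. If $\mathcal G$ omits an octahedron, then $p(G)$ is bounded on $\mathcal G$, and Theorem 3 applies. Otherwise $O_{\lfloor d/2\rfloor}\in\mathcal G$ gives the lower bound. For the upper bound, use $\rho(\omega,\varepsilon)\le\sqrt{\omega/d}\,\rho(d,\varepsilon)$ and the boundedness of $\sqrt x\log(2/x)$ on $(0,1]$. □

### 5.2. Example of application

For the graph of the introductory example, even a very coarse assessment is expensive.

**Proposition 5.** *Let $G=O_p$, with $d=2p$ sufficiently large. Consider the functions $f\in\mathcal F$ with $D\ge1/3$ for which either $L_G\ge0.99D$ or $L_G\le0.01D$. A procedure that identifies the correct case with probability at least $2/3$ for all of them has budget at least $e^{c\sqrt d}$.*

*Proof.* Take $\eta=0.499$ and $\gamma=0.0005$. Composition with a fixed univariate polynomial turns an approximation of $\mathrm{OR}$ with error $0.4995$ into one with error $1/3$. So $\deg_{0.4995}(p)\ge c\sqrt p$ by (2). Proposition 4 and Lemma 1 then provide $i$ and $\psi$ with $\delta\le e^{-c\sqrt d}$.

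The masses of $\psi^+$ and $\psi^-$ sum to at most 1 and differ by at most $\delta$. Since $\langle\varphi_G,\psi\rangle=0.499$, both masses lie in $[0.499-\delta,\,0.5+\delta/2]$, and

$$\langle\varphi_G,\psi^+\rangle\ge0.499,\qquad\langle\varphi_G,\psi^-\rangle\le0.001+\delta/2 .$$

Add a weight $0.001$ on the set $[d]$ to each of $\psi^\pm$, and call the results $v_\pm$. By Lemma 2, with probability tending to one, $F_{v_+}$ belongs to the first case and $F_{v_-}$ to the second.

Their covariances on the cells are $\succeq0.001\,\mathrm{Id}$ and differ by at most $\delta$. For a budget $N$, either $1000N\delta>1$, or Lemma 3 and Pinsker's inequality give $N^3(1000\delta)^2\ge2/9$. In both cases $N\ge c\,\delta^{-2/3}$. □

## 6. Conclusion

We considered the cost of checking the model produced by second-order interaction screening. This led to a general comparison. For independent uniform inputs and under a fourth moment bound, adaptive designs and nonlinear estimators improve at most polynomially on the pick-and-freeze method, with the adjustments of accuracy stated in Corollary 1 and Theorem 2.

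For FANOVA graphs, the analogy with first-order screening stops at this check. Every TII is cheap to estimate, but the variance lost by deleting many pairs can have superpolynomial cost. Large induced octahedra are the only obstruction to a quasi-polynomial cost. A user who needs a certified loss can add edges until the graph is chordal, and then apply Remark 1.

The results count evaluations, not computing time. The lower bounds use rough functions, so they do not exclude gains under quantitative smoothness assumptions. The exponents in Theorems 1 and 2 are not claimed to be optimal. For an individual graph at fixed accuracy, we locate the logarithm of the cost only between orders $\sqrt p$ and $p\log^2d$. Whether $\sqrt p$ is always correct up to logarithmic factors remains open.
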